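\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{An Elementary Error Analysis of the Singularity Splitting Deep Ritz Method using Mollified Step Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Hu, Jin and Zhou for the singularity splitting deep Ritz method. The main observation is that convolving a step function with the mixed derivative of a neural network gives exactly a neural network again. The approximation error in $H^1$ then follows from the Poincar\'e inequality on cubes, without a partition of unity, local polynomials or Fourier analysis. The penalization error needs one test function, and the statistical error needs one grid in parameter space. No approximation or generalization theorem for networks is quoted. The estimate is obtained in full, and it holds already at depth four and without the loss $\mu>0$ in the exponents.
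\end{abstract}

\section{Introduction}

The deep Ritz method \cite{EYu} solves an elliptic problem by minimizing a sampled version of its energy over a class of neural networks (NNs). When the source is concentrated on points or lines, the solution generally has infinite energy, and the method does not apply. Hu, Jin and Zhou \cite{HJZ} therefore subtract an explicit singular function and train the network on the remainder. Their main theorem \cite[Theorem 5.2]{HJZ} bounds the error of this singularity splitting deep Ritz method (SSDRM) in terms of the network size, the sample size and the boundary penalty. Its proof rests on substantial results from approximation theory, learning theory and pseudodifferential calculus. In this work we prove the theorem from textbook facts.

\subsection{Mathematical formulation}

Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a smooth bounded domain, and let $\kappa\in C^2(\overline\Omega)$ be strictly positive. Consider $-\nabla\cdot(\kappa\nabla u)=S+g$ in $\Omega$ with $u=h$ on $\partial\Omega$, where $S$ is the singular source. SSDRM writes the solution as $u^*=u_{\rm s}+v^*$ with an explicit function $u_{\rm s}$. For example, $u_{\rm s}=\kappa^{-1}\Phi(\cdot-x_0)$ for a unit point source at $x_0$, where $\Phi$ is the fundamental solution of $-\Delta$. The regular part $v^*\in H^1(\Omega)$ solves
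\begin{equation}\label{eqn:regular}
-\nabla\cdot(\kappa\nabla v^*)=F\quad\mbox{in }\Omega,\qquad v^*=\tilde h\quad\mbox{on }\partial\Omega,
\end{equation}
with $F=S+g+\nabla\cdot(\kappa\nabla u_{\rm s})$ and $\tilde h=h-u_{\rm s}$. As in \cite[Theorem 5.2]{HJZ}, we assume
\begin{equation}\label{eqn:data}
F\in L^\infty(\Omega),\qquad \tilde h\in H^{\frac32}(\partial\Omega)\cap L^\infty(\partial\Omega).
\end{equation}

Denote the $L^2(\Omega)$ inner product by $(\cdot,\cdot)$. For a penalty parameter $\sigma\geq1$, let $v_\sigma$ be the minimizer over $H^1(\Omega)$ of
\begin{equation*}
L_\sigma(v)=\tfrac12(\kappa\nabla v,\nabla v)-(F,v)+\tfrac\sigma2\|v-\tilde h\|_{L^2(\partial\Omega)}^2.
\end{equation*}
Given independent uniform samples $X_1,\dots,X_N$ in $\Omega$ and $Y_1,\dots,Y_N$ on $\partial\Omega$, the empirical loss is $\widehat L_\sigma(v)=\frac1N\sum_{i=1}^Nq_v(X_i,Y_i)$, where
\begin{equation}\label{eqn:integrand}
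q_v(x,y)=|\Omega|\big(\tfrac12\kappa(x)|\nabla v(x)|^2-F(x)v(x)\big)+\tfrac\sigma2|\partial\Omega|\big(v(y)-\tilde h(y)\big)^2.
\end{equation}
Thus $\mathbb{E}\widehat L_\sigma(v)=L_\sigma(v)$.

The activation $\rho$ is either the logistic function or $\tanh$. An NN of depth $D$ is a composition of $D$ affine maps, with $\rho$ applied componentwise between consecutive maps. The class $\mathcal{N}_\rho(D,N_\theta,R)$ consists of the NNs $\mathbb{R}^d\to\mathbb{R}$ of depth $D$ with at most $N_\theta$ nonzero weights and biases, all of modulus at most $R$. For such a class $\mathcal{A}$, the SSDRM approximation is
\begin{equation*}
\widehat u_\sigma=u_{\rm s}+\widehat v_\sigma,\qquad \widehat v_\sigma\in\arg\min_{v\in\mathcal{A}}\widehat L_\sigma(v),
\end{equation*}
for any measurable choice of the minimizer.

\subsection{Contributions and organization}

The theorem of \cite{HJZ} gives $\mathbb{E}\|\widehat u_\sigma-u^*\|_{H^1(\Omega)}^2\leq C(\sigma\epsilon^2+\sigma^{-2})$, together with an energy estimate for $\widehat v_\sigma-v_\sigma$. It uses networks of depth $C\ln(d+1)$ with $O(\epsilon^{-d/(1-\mu)})$ nonzero parameters, where $\mu\in(0,1)$. This work contributes
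\begin{itemize}
\item[(i)] a short construction of the approximating network, as a mollification of the cell averages of the target (Proposition \ref{prop:approx});
\item[(ii)] a self-contained proof of both estimates, for the same network class and order of sample size, which also covers every depth $D\geq4$ and the endpoint $\mu=0$ (Theorem \ref{thm:main}).
\end{itemize}
The new step is (i). The other steps are short forms of known arguments, and are credited where they occur.

We use the basic properties of Sobolev spaces (extension, traces, translation estimates, and the Poincar\'e and Friedrichs inequalities). Beyond these, we quote only $H^2$ regularity for the Dirichlet and Neumann problems and Hoeffding's lemma. They are stated in Section \ref{sec:error}, and involve neither networks nor the penalty parameter.

Section \ref{sec:existing} reviews the existing arguments. Section \ref{sec:network} constructs the network, and Section \ref{sec:error} proves the error estimate. The generic constant $C$ may depend on $\Omega$ (hence on $d$) and $D$, and in Section \ref{sec:error} also on the other fixed data. It never depends on $\epsilon$, $\mu$, $\sigma$, $N$, or the integers $n$ and $M$ introduced below. Numbered results of earlier papers refer to their arXiv versions.

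\section{Challenges in the existing analyses}\label{sec:existing}

The longest part of the known proof is the approximation of an $H^2$ function in $H^1$ by a network with controlled weights. In \cite{HJZ} this is taken, through Jiao et al.\ \cite{JLLWY}, from G\"uhring and Raslan \cite{GR}. There one builds an approximate partition of unity, attaches an averaged Taylor polynomial to each patch, emulates monomials and products by networks, and controls the interaction of the patches. The inexact localization causes the loss $\mu$, and the repeated products cause the depth $\ln(d+1)$. De Ryck, Lanthaler and Mishra \cite{DLM} and Jiao, Lai and Wang \cite{JLW} carry out a similar scheme with two hidden layers.

More recently, Fu and Wang \cite{FW} and Bi and Deng \cite{BD} obtained the rate without loss for a single hidden layer, with polynomially bounded coefficients and for all orders of smoothness. Their proofs combine a ridge representation, Fourier deconvolution, cubature on the sphere and Poisson summation. So the rate in Proposition \ref{prop:approx} is known. Our point is that the case needed for SSDRM has a much shorter proof.

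Two further ingredients enter. First, $v_\sigma$ must be bounded in $H^2(\Omega)$ uniformly in $\sigma$, and must converge to $v^*$ at the rate $\sigma^{-1}$. Following Costabel and Dauge \cite{CD}, the work \cite{HJZ} derives both facts from the symbol of the Dirichlet-to-Neumann map and interpolation. The rate alone has also been proved by a Steklov expansion \cite{MZ}, and, for forms coercive on $H^1(\Omega)$, by energy arguments \cite{Maury,JLLWY,Duan}. Second, the statistical error is quoted from \cite{JLLWY}, where it is bounded by symmetrization, Rademacher complexity and chaining. Below, one energy identity and Neumann regularity give both facts about $v_\sigma$, and a finite grid suffices for the statistical error.

\section{Mollified step functions as neural networks}\label{sec:network}

In one dimension, the convolution of $\rho'$ with a step function is a linear combination of translates of $\rho$, and hence a network. In $d$ dimensions the same holds for the kernel $\partial_1\cdots\partial_dG$, where $G$ is any network. To control the gradient of the error, we choose $G$ so that this kernel is close to one whose partial derivatives are finite differences.

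\subsection{Construction of the kernel}

Both activations satisfy $|\rho|\leq1$ and $0<\rho'(t)\leq4{\rm e}^{-|t|}$. Since $\rho'$ equals $\rho(1-\rho)$ or $1-\rho^2$, every derivative of $\rho$ is $\rho'$ times a polynomial in $\rho$. Hence
\begin{equation}\label{eqn:decay}
|\rho^{(k)}(t)|\leq C{\rm e}^{-|t|},\qquad 1\leq k\leq4.
\end{equation}
Define
\begin{equation*}
\beta(t)=\rho(t+1)-\rho(t),\qquad \gamma=\int_{\mathbb{R}}\beta\,{\rm d}t>0,\qquad K(x)=\gamma^{-d}\prod_{i=1}^d\beta(x_i).
\end{equation*}
Then $\int K=1$, and with $\mathbf{e}_i$ the $i$th unit vector,
\begin{equation}\label{eqn:difference}
\partial_iK=K_i(\cdot+\mathbf{e}_i)-K_i,\qquad\mbox{where } K_i(x)=\gamma^{-d}\rho'(x_i)\prod_{k\neq i}\beta(x_k)\in L^1(\mathbb{R}^d).
\end{equation}
Such products are the usual kernels of neural network operators \cite{Anastassiou}, which have also been combined with cell averages \cite{CS}. The identity \eqref{eqn:difference} is the analogue of the differentiation formula for B-splines.

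To produce the product in $K$, we use the classical device of evaluating a nonlinearity near a point where its $d$th derivative does not vanish \cite{Mhaskar,LTR}. Fix $D\geq4$, and let $\tau$ be the $(D-3)$-fold composition of $\rho$; thus $\tau=\rho$ if $D=4$. Being bounded and nonconstant, $\tau$ is not a polynomial. So we can fix $b,c\in\mathbb{R}$ such that $H(y)=c\,\tau\big(b+\sum_{i=1}^d\rho(y_i)\big)$ satisfies
\begin{equation*}
\partial_1\cdots\partial_dH(0)=c\,\tau^{(d)}\big(b+d\rho(0)\big)\rho'(0)^d=\gamma^{-d}.
\end{equation*}
For an integer $n\geq1$, set
\begin{equation}\label{eqn:G}
r(t)=\frac1n\sum_{l=1}^n\rho\Big(t+\frac{l-1/2}{n}\Big),\qquad
G(x)=n^{2d}H\Big(\frac{r(x_1)}{n^2},\dots,\frac{r(x_d)}{n^2}\Big),\qquad
\widetilde K=\partial_1\cdots\partial_dG.
\end{equation}

\begin{lemma}\label{lem:kernel}
There holds $\|\widetilde K-K\|_{W^{1,1}(\mathbb{R}^d)}\leq Cn^{-2}$.
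\end{lemma}
\begin{proof}
By \eqref{eqn:decay}, the functions $r'$, $r''$, $\beta$ and $\beta'$ are bounded by $C{\rm e}^{-|t|}$. Moreover, $r'(t)$ and $r''(t)$ are the composite midpoint rules for $\beta(t)=\int_0^1\rho'(t+s)\,{\rm d}s$ and $\beta'(t)=\int_0^1\rho''(t+s)\,{\rm d}s$. Hence \eqref{eqn:decay} with $k=3,4$ gives
\begin{equation*}
|r'(t)-\beta(t)|+|r''(t)-\beta'(t)|\leq Cn^{-2}{\rm e}^{-|t|}.
\end{equation*}
By the chain rule, $\widetilde K(x)=m(x)\prod_ir'(x_i)$, where $m(x)$ is the value of the fixed smooth function $\partial_1\cdots\partial_dH$ at $n^{-2}(r(x_1),\dots,r(x_d))$. Since $|r|\leq1$ and $|r'|\leq C$, we have $|m-\gamma^{-d}|+|\nabla m|\leq Cn^{-2}$. Replacing the $d+1$ factors of $\widetilde K$ by those of $K$ one at a time, we obtain
\begin{equation*}
|\widetilde K-K|+|\nabla(\widetilde K-K)|\leq Cn^{-2}{\rm e}^{-|x_1|-\dots-|x_d|}.
\end{equation*}
Integration over $\mathbb{R}^d$ gives the assertion.
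\end{proof}

\subsection{The approximating network}

\begin{proposition}\label{prop:approx}
Let $D\geq4$. For every $f\in H^2(\Omega)$ and every integer $n\geq1$, there is a network
\begin{equation*}
f_n\in\mathcal{N}_\rho\big(D,\,Cn^d,\,C(1+\|f\|_{H^2(\Omega)})n^{5d/2}\big)\qquad\mbox{with}\qquad
\|f_n-f\|_{H^1(\Omega)}\leq Cn^{-1}\|f\|_{H^2(\Omega)}.
\end{equation*}
\end{proposition}
\begin{proof}
Extend $f$ boundedly to $H^2(\mathbb{R}^d)$, with support in a fixed ball. All norms in this proof are taken over $\mathbb{R}^d$. Let $P$ replace a function by its average on each cube $Q_j=n^{-1}(j+[0,1)^d)$, $j\in\mathbb{Z}^d$. For a kernel $k\in L^1$ and $\psi\in L^2$, let $T_k\psi(x)=\int k(y)\psi(x-y/n)\,{\rm d}y$. We take
\begin{equation*}
f_n=T_{\widetilde K}Pf.
\end{equation*}

\emph{Step 1: $f_n$ is a network.} The fundamental theorem of calculus in each variable gives
\begin{equation*}
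T_{\widetilde K}\mathbf{1}_{Q_j}(x)=\int_{[0,1]^d}(\partial_1\cdots\partial_dG)(nx-j-t)\,{\rm d}t=\sum_{\alpha\in\{0,1\}^d}(-1)^{\alpha_1+\dots+\alpha_d}G(nx-j-\alpha).
\end{equation*}
The cell averages of $f$ are bounded by $n^{d/2}\|f\|_{L^2}$, and they vanish for $|j|>Cn$. Therefore
\begin{equation*}
f_n(x)=\sum_{j\in J^d}a_jG(nx-j),\qquad J=\mathbb{Z}\cap[-Cn,Cn],\qquad |a_j|\leq2^dn^{d/2}\|f\|_{L^2}.
\end{equation*}
By \eqref{eqn:G}, this sum is computed by the following layers, where $1\leq i\leq d$, $s\in J$, $1\leq l\leq n$ and $j\in J^d$. The fourth row is absent if $D=4$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
layer & neurons & nonzero parameters, at most\\
\midrule
$1$ & $\xi_{isl}=\rho\big(nx_i-s+(l-\frac12)/n\big)$ & $2dn|J|$\\
$2$ & $\eta_{is}=\rho\big(n^{-3}\sum_l\xi_{isl}\big)$ & $dn|J|$\\
$3$ & $\zeta_j=\rho\big(b+\sum_i\eta_{ij_i}\big)$ & $(d+1)|J|^d$\\
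$4,\dots,D-1$ & $\zeta_j\leftarrow\rho(\zeta_j)$ & $(D-4)|J|^d$\\
$D$ & $f_n=\sum_jcn^{2d}a_j\zeta_j$ & $|J|^d$\\
\bottomrule
\end{tabular}
\end{center}
The total is at most $C(n^2+n^d)\leq Cn^d$, because $d\geq2$. The hidden parameters are bounded by $Cn$, and the output weights by $Cn^{5d/2}\|f\|_{L^2}$.

\emph{Step 2: the error.} Young's inequality, differentiation of the kernel (for $k\in W^{1,1}$) and the Poincar\'e inequality on each cube (for $\psi\in H^1$) give, respectively,
\begin{equation}\label{eqn:basic}
\|T_k\psi\|_{L^2}\leq\|k\|_{L^1}\|\psi\|_{L^2},\qquad
\partial_iT_k\psi=nT_{\partial_ik}\psi,\qquad
\|P\psi-\psi\|_{L^2}\leq Cn^{-1}\|\nabla\psi\|_{L^2}.
\end{equation}
We split
\begin{equation*}
f_n-f=T_{\widetilde K-K}Pf+(T_Kf-f)+T_K(Pf-f).
\end{equation*}
For the first term, \eqref{eqn:basic} and Lemma \ref{lem:kernel} yield
\begin{equation*}
\|T_{\widetilde K-K}Pf\|_{H^1}\leq Cn\|\widetilde K-K\|_{W^{1,1}}\|Pf\|_{L^2}\leq Cn^{-1}\|f\|_{L^2}.
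\end{equation*}
For the second term, since $K$ is positive, decays exponentially and has integral one,
\begin{equation*}
\|T_Kf-f\|_{H^1}\leq\int K(y)\|f(\cdot-y/n)-f\|_{H^1}\,{\rm d}y\leq C\int K(y)\frac{|y|}{n}\|f\|_{H^2}\,{\rm d}y\leq Cn^{-1}\|f\|_{H^2}.
\end{equation*}
The $L^2$ norm of the third term is at most $Cn^{-1}\|\nabla f\|_{L^2}$ by \eqref{eqn:basic}. For its gradient, let $\delta_i\psi=n(\psi(\cdot+\mathbf{e}_i/n)-\psi)$. This difference quotient commutes with $P$, because the shift by $\mathbf{e}_i/n$ preserves the grid. Hence, by \eqref{eqn:difference} and a change of variables,
\begin{equation*}
\partial_iT_K(Pf-f)=T_{K_i}\delta_i(Pf-f)=T_{K_i}(P\delta_if-\delta_if).
\end{equation*}
By \eqref{eqn:basic}, the $L^2$ norm of the right-hand side is at most $Cn^{-1}\|\nabla\delta_if\|_{L^2}\leq Cn^{-1}\|f\|_{H^2}$.
\end{proof}

\section{Error analysis}\label{sec:error}

We work with the energy norm $\|v\|_\sigma^2=(\kappa\nabla v,\nabla v)+\sigma\|v\|_{L^2(\partial\Omega)}^2$. For $\sigma\geq1$, the Friedrichs and trace inequalities give
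\begin{equation}\label{eqn:norms}
C^{-1}\|v\|_{H^1(\Omega)}^2\leq\|v\|_\sigma^2\leq C\sigma\|v\|_{H^1(\Omega)}^2.
\end{equation}
In particular, $v_\sigma$ exists and is the unique solution of
\begin{equation}\label{eqn:weak}
(\kappa\nabla v_\sigma,\nabla\varphi)+\sigma(v_\sigma-\tilde h,\varphi)_{L^2(\partial\Omega)}=(F,\varphi),\qquad\forall\varphi\in H^1(\Omega).
\end{equation}

\subsection{The penalization error}

We recall the standard $H^2$ regularity results \cite[Theorems 2.4.2.5 and 2.4.2.7]{Grisvard}. The solution of the Dirichlet problem \eqref{eqn:regular} satisfies
\begin{equation}\label{eqn:dirichlet}
\|v^*\|_{H^2(\Omega)}\leq C(\Omega,\kappa)\big(\|F\|_{L^2(\Omega)}+\|\tilde h\|_{H^{3/2}(\partial\Omega)}\big).
\end{equation}
If $\psi\in H^{1/2}(\partial\Omega)$, and $e\in H^1(\Omega)$ solves the Neumann problem $(\kappa\nabla e,\nabla\varphi)=(\psi,\varphi)_{L^2(\partial\Omega)}$ for all $\varphi\in H^1(\Omega)$, then $e\in H^2(\Omega)$ and
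\begin{equation}\label{eqn:neumann}
\|e\|_{H^2(\Omega)}\leq C(\Omega,\kappa)\big(\|\psi\|_{H^{1/2}(\partial\Omega)}+\|e\|_{L^2(\Omega)}\big).
\end{equation}
In the next proof, the idea of extending the flux of $v^*$ into the domain is that of \cite[Lemma 3.3]{JLLWY}; see also \cite{Maury}. A similar passage to $H^2$, through a boundary operator independent of $\sigma$, occurs in \cite[Lemma 5.1]{HJZ}.

\begin{lemma}\label{lem:penalty}
For all $\sigma\geq1$,
\begin{equation*}
\sigma\|v_\sigma-v^*\|_{H^1(\Omega)}+\|v_\sigma\|_{H^2(\Omega)}\leq C(\Omega,\kappa)\big(\|F\|_{L^2(\Omega)}+\|\tilde h\|_{H^{3/2}(\partial\Omega)}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Extend the outer unit normal to a smooth vector field $\nu$ on $\overline\Omega$, and put
\begin{equation*}
z=\kappa\,\nu\cdot\nabla v^*,\qquad e=v_\sigma-v^*,\qquad w=\sigma e+z.
\end{equation*}
Then $\|z\|_{H^1(\Omega)}\leq C\|v^*\|_{H^2(\Omega)}$. Green's formula reads $(\kappa\nabla v^*,\nabla\varphi)=(F,\varphi)+(z,\varphi)_{L^2(\partial\Omega)}$. Subtracting it from \eqref{eqn:weak} gives
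\begin{equation}\label{eqn:e}
(\kappa\nabla e,\nabla\varphi)=-(w,\varphi)_{L^2(\partial\Omega)},\qquad\forall\varphi\in H^1(\Omega).
\end{equation}
Take $\varphi=\sigma w$. Since $\sigma e=w-z$, we get
\begin{equation*}
\|w\|_\sigma^2=(\kappa\nabla z,\nabla w)\leq C\|z\|_{H^1(\Omega)}\|w\|_\sigma.
\end{equation*}
By \eqref{eqn:norms}, both $w$ and $\sigma e=w-z$ are therefore bounded in $H^1(\Omega)$ by $C\|v^*\|_{H^2(\Omega)}$. Applying \eqref{eqn:neumann} to \eqref{eqn:e} and using the trace theorem, we obtain $\|e\|_{H^2(\Omega)}\leq C\|v^*\|_{H^2(\Omega)}$. The assertion now follows from \eqref{eqn:dirichlet}.
\end{proof}

\subsection{The generalization error}

For the statistical error we use the standard discretization of the parameter space. Hoeffding's lemma \cite[Lemma 2.2]{BLM} states that a random variable $Z$ with $|Z|\leq B$ satisfies $\mathbb{E}\,{\rm e}^{\lambda(Z-\mathbb{E}Z)}\leq{\rm e}^{\lambda^2B^2/2}$ for all $\lambda\in\mathbb{R}$. The passage from this to a finite maximum follows \cite[Section 2.5]{BLM}.

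\begin{lemma}\label{lem:stat}
Let $\mathcal{A}=\mathcal{N}_\rho(D,N_\theta,R)$ with $D\geq4$, and let $M\geq\max(d,N_\theta,R)$ be an integer. Then for all $\sigma\geq1$ and $N\geq1$,
\begin{equation*}
\mathbb{E}\sup_{v\in\mathcal{A}}|\widehat L_\sigma(v)-L_\sigma(v)|\leq C\sigma M^{7D}N^{-1/4}.
\end{equation*}
\end{lemma}
\begin{proof}
In each hidden layer, at most $M$ neurons have a nonzero outgoing weight. After deleting the others and padding with zeros, every $v\in\mathcal{A}$ is a fully connected network $v_\theta$ with all hidden widths equal to $M$. Its parameter vector $\theta$ lies in $\Theta=[-M,M]^p$, where $p\leq2DM^2$.

Regard the neurons as functions of $(x,\theta)\in\overline\Omega\times\Theta$, and let $\partial,\partial'$ be partial derivatives in any of these variables. We claim that every neuron $y$ in layer $\ell<D$ satisfies
\begin{equation*}
|y|\leq C,\qquad|\partial y|\leq CM^{2\ell},\qquad|\partial\partial'y|\leq CM^{4\ell}.
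\end{equation*}
This is clear for the inputs ($\ell=0$). Suppose that it holds in layer $\ell$. An affine combination $z$ formed in layer $\ell+1$ has at most $M+1$ terms, with coefficients bounded by $M$, so
\begin{equation}\label{eqn:z}
|z|\leq CM^2,\qquad|\partial z|\leq CM^{2\ell+2},\qquad|\partial\partial'z|\leq CM^{4\ell+2}.
\end{equation}
The claim for $\rho(z)$ follows from $\partial\rho(z)=\rho'(z)\partial z$ and $\partial\partial'\rho(z)=\rho''(z)\,\partial z\,\partial'z+\rho'(z)\,\partial\partial'z$.

The output $v_\theta$ thus obeys \eqref{eqn:z} with $\ell=D-1$. By \eqref{eqn:data} and \eqref{eqn:integrand}, we get $|q_{v_\theta}|\leq C\sigma M^{4D}$ and $|\partial_{\theta_k}q_{v_\theta}|\leq C\sigma M^{6D-2}$ for $1\leq k\leq p$. Hence, with $B=C\sigma M^{6D}$,
\begin{equation*}
|q_{v_\theta}|\leq B,\qquad|q_{v_\theta}-q_{v_{\theta'}}|\leq B|\theta-\theta'|_{\ell^\infty},\qquad\forall\theta,\theta'\in\Theta.
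\end{equation*}

Let $\Delta_\theta=\widehat L_\sigma(v_\theta)-L_\sigma(v_\theta)$. The grid $\Gamma=\Theta\cap N^{-1}\mathbb{Z}^p$ has $(2MN+1)^p$ points, and $\sup_\Theta|\Delta_\theta|\leq\max_\Gamma|\Delta_\theta|+2B/N$. For $\lambda>0$, Jensen's inequality, independence and Hoeffding's lemma give
\begin{equation*}
\exp\Big(\lambda\,\mathbb{E}\max_{\Gamma}|\Delta_\theta|\Big)\leq\sum_{\theta\in\Gamma}\mathbb{E}\big({\rm e}^{\lambda\Delta_\theta}+{\rm e}^{-\lambda\Delta_\theta}\big)\leq2|\Gamma|\,{\rm e}^{\lambda^2B^2/(2N)}.
\end{equation*}
Optimizing in $\lambda$ yields $\mathbb{E}\max_\Gamma|\Delta_\theta|\leq B\sqrt{2\ln(2|\Gamma|)/N}$. Since $\ln(2|\Gamma|)\leq CM^2\sqrt{MN}$, we conclude that $\mathbb{E}\sup_\Theta|\Delta_\theta|\leq CBM^{5/4}N^{-1/4}\leq C\sigma M^{7D}N^{-1/4}$.
\end{proof}

The first paragraph of this proof also shows that $\mathcal{A}$ is parameterized by a closed subset of $\Theta$, so $\widehat L_\sigma$ attains its minimum over $\mathcal{A}$. We can now prove the main result.

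\begin{theorem}\label{thm:main}
Assume \eqref{eqn:data}, and let $\rho$ be the logistic function or $\tanh$. Fix an integer $D\geq4$ and a constant $c_0>0$. For $\epsilon>0$ and $\mu\in[0,1)$, let
\begin{equation*}
\mathcal{A}=\mathcal{N}_\rho\Big(D,\;c_0\epsilon^{-\frac{d}{1-\mu}},\;c_0\epsilon^{-\frac{9d+8}{2-2\mu}}\Big)\qquad\mbox{and}\qquad N\geq\epsilon^{-\frac{200dD}{1-\mu}}.
\end{equation*}
Then for every $\sigma\geq1$,
\begin{align}
\mathbb{E}\Big[\|\nabla(\widehat v_\sigma-v_\sigma)\|_{L^2(\Omega)}^2+\sigma\|\widehat v_\sigma-v_\sigma\|_{L^2(\partial\Omega)}^2\Big]&\leq C\sigma\epsilon^2,\label{eqn:main1}\\
\mathbb{E}\Big[\|\widehat u_\sigma-u^*\|_{H^1(\Omega)}^2\Big]&\leq C\sigma\epsilon^2+C'\sigma^{-2}.\label{eqn:main2}
\end{align}
Here $C$ depends only on $\Omega,\kappa,F,\tilde h,D$ and $c_0$, and $C'=C(\Omega,\kappa)\big(\|F\|_{L^2(\Omega)}+\|\tilde h\|_{H^{3/2}(\partial\Omega)}\big)^2$.
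\end{theorem}
\begin{proof}
We start with the usual C\'ea-type argument, cf.\ \cite[Proposition 4]{MZ} and \cite[Lemma 5.2]{HJZ}. Expanding $L_\sigma$ about $v_\sigma$ and using \eqref{eqn:weak} gives $L_\sigma(v)-L_\sigma(v_\sigma)=\frac12\|v-v_\sigma\|_\sigma^2$. Let $\mathcal{E}=\sup_{\mathcal{A}}|\widehat L_\sigma-L_\sigma|$. For every $v\in\mathcal{A}$, the minimality of $\widehat v_\sigma$ implies $L_\sigma(\widehat v_\sigma)\leq L_\sigma(v)+2\mathcal{E}$. Hence, by \eqref{eqn:norms},
\begin{equation}\label{eqn:cea}
\|\widehat v_\sigma-v_\sigma\|_\sigma^2\leq C\sigma\inf_{v\in\mathcal{A}}\|v-v_\sigma\|_{H^1(\Omega)}^2+4\mathcal{E}.
\end{equation}

Next we bound the infimum. By Lemma \ref{lem:penalty}, $\|v_\sigma\|_{H^2(\Omega)}\leq C$. So for each $n\geq1$, Proposition \ref{prop:approx} gives a network in $\mathcal{N}_\rho(D,C_1n^d,C_1n^{5d/2})$ within distance $C/n$ of $v_\sigma$ in $H^1(\Omega)$, with $C_1$ independent of $n$ and $\sigma$. Put $c_1=\min(1,c_0/C_1)$. If $\epsilon\leq c_1$, take $n=\lfloor c_1/\epsilon\rfloor$. Then $C_1n^d\leq c_0\epsilon^{-d}$ and $C_1n^{5d/2}\leq c_0\epsilon^{-5d/2}$, so the network belongs to $\mathcal{A}$, and $1/n\leq2\epsilon/c_1$. If $\epsilon>c_1$, take the zero network, whose error is $\|v_\sigma\|_{H^1(\Omega)}\leq C\epsilon/c_1$. In both cases the infimum in \eqref{eqn:cea} is at most $C\epsilon^2$.

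Now we bound $\mathbb{E}\mathcal{E}$. If $\epsilon\leq1$, then since $9d+8\leq14d$, Lemma \ref{lem:stat} applies with some $M\leq C\epsilon^{-7d/(1-\mu)}$. It gives
\begin{equation*}
\mathbb{E}\mathcal{E}\leq C\sigma\,\epsilon^{-\frac{49dD}{1-\mu}}\,\epsilon^{\frac{50dD}{1-\mu}}\leq C\sigma\epsilon^2.
\end{equation*}
If $\epsilon>1$, the lemma applies with $M\leq C$, and $\mathbb{E}\mathcal{E}\leq C\sigma\leq C\sigma\epsilon^2$. Thus $\mathbb{E}\|\widehat v_\sigma-v_\sigma\|_\sigma^2\leq C\sigma\epsilon^2$, which proves \eqref{eqn:main1} because $\kappa$ has a positive lower bound.

Finally, the singular parts cancel in $\widehat u_\sigma-u^*=(\widehat v_\sigma-v_\sigma)+(v_\sigma-v^*)$. By \eqref{eqn:norms} and Lemma \ref{lem:penalty},
\begin{equation*}
\|\widehat u_\sigma-u^*\|_{H^1(\Omega)}^2\leq C\|\widehat v_\sigma-v_\sigma\|_\sigma^2+C'\sigma^{-2}.
\end{equation*}
Taking expectations gives \eqref{eqn:main2}.
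\end{proof}

\begin{remark}
To recover \cite[Theorem 5.2]{HJZ}, take $D=\lceil4\ln(d+1)\rceil$, $c_0=C(d)$, $\mu\in(0,1)$ and the smallest admissible $N$. Then $N=O(\epsilon^{-Cd\ln(d+1)/(1-\mu)})$ with an absolute constant in the exponent, which we have not optimized. The constants in the error bounds depend only on $\Omega,\kappa,F$ and $\tilde h$. The proof also applies to any subclass of $\mathcal{A}$ that contains the comparison network and on which the minimum is attained. For example, for small $\epsilon$ one may fix the architecture of Proposition \ref{prop:approx} and lower the weight bound to $c_0\epsilon^{-5d/2}$.
\end{remark}

\begin{remark}
The condition $\sigma\geq1$ can be replaced by $\sigma\geq\sigma_0$ for any fixed $\sigma_0>0$, with the same proof and constants depending on $\sigma_0$. Such a lower bound is implicit in \cite[Lemma 5.2]{HJZ}, and it is necessary. Indeed, $\varphi=1$ in \eqref{eqn:weak} gives $\sigma\int_{\partial\Omega}(v_\sigma-\tilde h)=\int_\Omega F$. If $\int_\Omega F\neq0$, then since $\mathcal{A}$ is uniformly bounded, the left-hand side of \eqref{eqn:main1} tends to infinity as $\sigma\to0$.
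\end{remark}

\section{Conclusions}

We have proved the error estimate for SSDRM from basic Sobolev inequalities, $H^2$ regularity and Hoeffding's lemma. The main simplification is the formula $f_n=T_{\widetilde K}Pf$. It defines a network exactly, and its gradient error is controlled by commuting a difference quotient with cell averaging. The construction does not depend on the equation, so it can be used in other analyses that need first-order $H^1$ approximation of $H^2$ functions. It does not give the higher rates available for smoother functions, for which we refer to \cite{GR,DLM,FW,BD}.

\end{document}
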